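# The Price of Monotone Informativity: Lower Bounds for Online Input Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Rapisarda, Lu and Liu design inputs online so that the performance certified from noisy data cannot decrease at the next sample. We ask whether this guarantee can be kept at every step, when the disturbances are i.i.d., centered, bounded by $\Omega$, and have covariance $\nu\Omega$ with $0<\nu<1$. For $\mathcal H_2$ control of a single-input plant with a regular Riccati equation, every policy that keeps the guarantee, comes close enough to the optimal cost and produces subexponential signals almost surely spends input energy at least $T^{1/(1-\nu)-o(1)}$ by time $T$. An explicit policy attains this exponent for scalar minimum-variance control. For any number of inputs, if the optimal gain and closed-loop matrix are nonzero, bounded inputs that keep the guarantee leave a gap to the optimal cost that is independent of the input bound. Finally, with uniform disturbances, bounded persistently exciting data and a non-extreme performance level, no fixed number of covering regions can keep the guarantee for any problem of their framework.

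## I. Introduction

*Online input design* uses the measurements gathered so far to pick the next input of an experiment. With exact data it yields experiments of minimal length [2], and no sample is ever harmful. With noisy data described by one quadratic matrix inequality (QMI) [3]–[5], each sample also enlarges the noise bound, so the set of consistent systems may grow. This was observed in [6], [7], where one multiplier per sample restores monotonicity at the cost of programs that grow with the record. Weighting the samples of a bounding ellipsoid goes back at least to [8].

Wang, Rapisarda, Lu and Liu [1] keep the single QMI and act on the input instead. They attach a performance index $\rho_T^\star$ to six control problems and cover the possible next states by $M_T$ regions. Whenever their semidefinite program (SDP) is feasible, it returns an input with $\rho^\star_{T+1}\ge\rho^\star_T$ for every possible next state. They do not examine whether feasibility persists. Our question is therefore: *can any policy provide this guarantee at every step, and how large must its inputs be?*

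Other recent work on experiments with bounded noise concerns the final record: its smallest singular value [9], its identification accuracy [10], or the noise it tolerates [11], [12]. We know of no earlier lower bound on the cost of keeping the index monotone.

We prove the following, for i.i.d. centered disturbances whose covariance is a fraction $\nu\in(0,1)$ of their bound.

1. For every problem in the framework of [1], keeping the guarantee with $M_T$ regions requires $\sum_T 1/(TM_T^2)<\infty$. This assumes uniform disturbances, bounded persistently exciting data and a non-extreme level (Section III).
2. For regular single-input $\mathcal H_2$ control near the optimal cost, *any* method that keeps the guarantee with subexponential signals needs input energy at least $T^{1/(1-\nu)-o(1)}$ (Section IV-B).
3. For regular $\mathcal H_2$ control with any number of inputs and nonzero optimal gain and closed loop, bounded inputs that keep the guarantee stay a fixed distance from the optimal cost, however large their bound. The plant may be unstable (Section IV-C).
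4. The exponent $1/(1-\nu)$ is attained for scalar minimum-variance control, from a suitable initial record (Section V).

The reason behind these bounds is that the input must protect the index against the least favorable next state. A random disturbance is more favorable on average, and with bounded signals it raises the index by an amount of order $1/T$. These gains are not summable, so they can be preserved only by ever larger signals. The results are asymptotic and do not conflict with the one-step theorem or the short experiments of [1].

Section II fixes the setting. Sections III and IV contain the lower bounds, and Section V the matching procedure.

### Notation

$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\operatorname{He}(M)=M+M^\top$. For a gain $K$ we write $\bar K=\begin{bmatrix}I\\K\end{bmatrix}$. The letter $c$ denotes positive constants that may change from line to line.

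## II. Background material

### A. Data-consistent systems

The plant is
$$x_{t+1}=\Theta_\star w_t+e_t,\qquad \Theta_\star=[A_\star\ B_\star],\qquad w_t=\begin{bmatrix}x_t\\u_t\end{bmatrix}\in\mathbb R^{p},\quad p=n+m .$$
The matrices $X_T,U_T,W_T,Y_T,E_T$ have columns $x_t,u_t,w_t,x_{t+1},e_t$ for $0\le t<T$. A *policy* is any causal, possibly randomized, rule for choosing the inputs. In the lower bounds it may even know the plant. Let $\mathcal I_T$ be the history up to and including $u_T$.

**Assumption 1 (Initial record).** A record of length $T_0$ is given, and $W_{T_0}$ has full row rank.

**Assumption 2 (Noise).** $e_te_t^\top\preceq\Omega$ for all $t$, with $\Omega\succ0$ known. For $t\ge T_0$ the $e_t$ are identically distributed, $e_t$ is independent of $\mathcal I_t$, and $\mathbb Ee_t=0$, $\mathbb Ee_te_t^\top=\nu\Omega$ with $0<\nu<1$.

Disturbances uniformly distributed in the ellipsoid $\{e:ee^\top\preceq\Omega\}$ are called *uniform*. They have $\nu=1/(n+2)$.

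The consistent set is $\Sigma_T=\{\Theta:(Y_T-\Theta W_T)(Y_T-\Theta W_T)^\top\preceq T\Omega\}$. As in [1], [5], put
$$\mathbf A_T=W_TW_T^\top,\qquad \zeta_T=\mathbf A_T^{-1}W_TY_T^\top,\qquad \mathbf Q_T=T\Omega-Y_TY_T^\top+\zeta_T^\top\mathbf A_T\zeta_T .$$
For every $\Theta$,
$$T\Omega-(Y_T-\Theta W_T)(Y_T-\Theta W_T)^\top=\mathbf Q_T-(\Theta-\zeta_T^\top)\mathbf A_T(\Theta-\zeta_T^\top)^\top .\tag{1}$$
Let $\sigma_T^2=w_T^\top\mathbf A_T^{-1}w_T$, $\ell_T=\mathbf A_{T+1}^{-1}w_T$ and $d_T=x_{T+1}-\zeta_T^\top w_T$. The standard least-squares recursions read
$$\zeta_{T+1}=\zeta_T+\ell_Td_T^\top,\qquad \mathbf Q_{T+1}=\mathbf Q_T+\Omega-\frac{d_Td_T^\top}{1+\sigma_T^2},\qquad \frac{\det\mathbf A_{T+1}}{\det\mathbf A_T}=1+\sigma_T^2.\tag{2}$$
We call $\varsigma_T=\lambda_{\min}(\mathbf A_T)/T$ the *excitation level*.

### B. Performance index and guaranteed steps

Let $q_t=\begin{bmatrix}x_{t+1}\\-w_t\end{bmatrix}$ and $N_T=T\operatorname{diag}(\Omega,0)-\sum_{t<T}q_tq_t^\top$. A control problem in the framework of [1] consists of an affine symmetric matrix function $\mathcal F$, a constant matrix $O$, and a convex set $\mathcal K$ of triples $(\vartheta,\alpha,\rho)$ with $\alpha\ge0$. We take $\mathcal K$ semialgebraic, as in all six problems of [1], so that the events below are measurable. Define
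$$\mathcal C_T(\vartheta,\alpha,\rho)=\mathcal F(\vartheta,\rho)-\alpha ON_TO^\top,\qquad \rho_T^\star=\sup\{\rho:(\vartheta,\alpha,\rho)\in\mathcal K,\ \mathcal C_T\succeq0\}.$$
We call $\rho$ the *level* of a triple.

**Definition 1.** An *admissible successor* is a value $x_{T+1}=\Theta w_T+e$ with $\Theta\in\Sigma_T$ and $ee^\top\preceq\Omega$.

- Step $T$ is *guaranteed* if $\rho^\star_{T+1}\ge\rho_T^\star$ for every admissible successor.
- It is *guaranteed with $M$ certificates* if there are $M$ triples in $\mathcal K$ of level at least $\rho_T^\star$ such that, for every admissible successor, one of them satisfies $\mathcal C_{T+1}\succeq0$.

The first property is Problem 1 of [1] under Assumption 4 there. If the SDP of [1] is feasible with $M_T$ regions, the step is guaranteed with $M_T$ certificates, as shown in the proof of [1, Theorem 2].

### C. Growth of $\mathbf Q_T$

Put
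$$g_t=(\Theta_\star-\zeta_t^\top)w_t,\qquad \chi=\limsup_{T\to\infty}\tfrac1T\log\det\mathbf A_T,\qquad \mu=\sqrt{(1+\nu)/2}.$$
Subexponential signals have $\chi=0$. A time $T$ is *typical* if $E_TE_T^\top\preceq\mu^2T\Omega$. The use of the determinant below is standard in least-squares analysis [13].

**Lemma 1.** With sums over $T_0\le t<T$, the following hold.

1. $\sum\|g_t\|^2/(1+\sigma_t^2)\le4T\operatorname{tr}\Omega$, and $\liminf_T\frac1T\sum1/(1+\sigma_t^2)\ge e^{-\chi}$.
2. At a typical time, $(1-\mu^2)T\Omega\preceq\mathbf Q_T\preceq T\Omega$ and $(\Theta_\star-\zeta_T^\top)\mathbf A_T(\Theta_\star-\zeta_T^\top)^\top\preceq\mu^2\mathbf Q_T$.
3. Almost surely all large $T$ are typical, and
$$(1-\nu-o(1))T\Omega\preceq\mathbf Q_T\preceq(1-\nu e^{-\chi}+o(1))T\Omega .$$

*Proof.* Let $\Gamma=(\Theta_\star-\zeta_T^\top)\mathbf A_T(\Theta_\star-\zeta_T^\top)^\top$. By (1), $\mathbf Q_T\preceq T\Omega$ and $\mathbf Q_T=T\Omega-E_TE_T^\top+\Gamma$. Hence $0\preceq\Gamma\preceq E_TE_T^\top$ and $\mu^2\mathbf Q_T-\Gamma\succeq\mu^2T\Omega-E_TE_T^\top$. This gives 2). With the law of large numbers, it also gives all of 3) except the upper bound.

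By (2),
$$\sum\frac{d_td_t^\top}{1+\sigma_t^2}\preceq T\Omega-\mathbf Q_T\preceq T\Omega.\tag{3}$$
Since $g_t=d_t-e_t$, the first claim of 1) follows. The second is the arithmetic–geometric mean inequality combined with the last identity in (2).

Finally, $d_td_t^\top\succeq e_te_t^\top+\operatorname{He}(g_te_t^\top)$. By 1), the martingale
$$\sum\frac{e_te_t^\top-\nu\Omega+\operatorname{He}(g_te_t^\top)}{1+\sigma_t^2}$$
has variance $\mathcal O(T)$, so it is $o(T)$ almost surely. Now (3) and 1) give the upper bound. ∎

We also use Lévy's extension of the Borel–Cantelli lemma [14, Ch. VII]. If the $\xi_T$ are nonnegative, uniformly bounded and $\mathcal I_{T+1}$-measurable, then almost surely
$$\sum_T\xi_T<\infty\iff\sum_T\mathbb E[\xi_T\mid\mathcal I_T]<\infty.\tag{4}$$

## III. Finite covers in the unifying framework

### A. Set-up

An index that does not react to the data is trivially monotone. To exclude this case, define
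$$\varphi(\alpha,\beta)=\sup\{\rho:(\vartheta,\alpha,\rho)\in\mathcal K,\ \mathcal F(\vartheta,\rho)+\beta OO^\top\succeq0\},$$
$$\rho_-=\lim_{\beta\downarrow0}\ \sup_{0\le\alpha\le\beta}\varphi(\alpha,\beta),\qquad \rho_+=\sup_{\beta>0}\ \liminf_{\alpha\downarrow0}\varphi(\alpha,\beta).$$
Neither number depends on the data. Informally, $\rho_-$ can be certified without data, and at $\rho_+$ only the data-independent constraints limit the index.

**Example 1 (Quadratic stabilization).** Here $\vartheta=(P,L)$, the set $\mathcal K$ is given by $P\succeq0$, $\alpha>0$, $\operatorname{tr}P+\alpha=1$, and
$$\mathcal F=\begin{bmatrix}P&0&0&0\\0&-P&-L^\top&0\\0&-L&0&L\\0&0&L^\top&P\end{bmatrix}-\rho I,\qquad O=\begin{bmatrix}I_{n+p}\\0\end{bmatrix}.$$
The second diagonal block gives $\varphi(\alpha,\beta)\le\beta$, so $\rho_-\le0$. The choice $\rho=(1-\alpha)/n$, $P=\rho I$, $L=0$, $\beta=2$ gives $\rho_+\ge1/n$. ∎

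**Remark 1.** Principal submatrices and Schur complements give similar bounds for the other five problems of [1].

- For $\mathcal H_\infty$ control and both fragility problems, $\rho_-\le0$ and $\rho_+=\infty$.
- For $\mathcal H_2$ control, $\rho_-=-\infty$ and $\rho_+\ge-\min_K\|C+DK\|_F^2$.
- For dissipativity, $\rho_-\le0$ and $\rho_+$ is the supremal margin of $\mathcal F$ on $\ker O^\top$. ∎

### B. Two lemmas on rank-one updates

**Lemma 2.** For a symmetric matrix $S$, the set $\{h:S+hh^\top\succeq0\}$ is a union of at most two closed convex sets.

*Proof.* The set is the whole space if $S\succeq0$, and it is empty if $S$ has two negative eigenvalues. Otherwise $\{z:z^\top Sz<0\}$ has two convex components $\pm\mathcal N$, and $h$ is in the set exactly when $|h^\top z|\ge\sqrt{-z^\top Sz}$ on $\mathcal N$. Then $h^\top z$ has constant sign on $\mathcal N$, and each sign gives an intersection of closed half-spaces. ∎

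The next lemma shows that a certificate which needs the new sample, and is valid on a ball of successors, has slack at the center.

**Lemma 3.** Let $\delta,\eta\in(0,1]$. Suppose that $S+(h+\Pi v)(h+\Pi v)^\top\succeq0$ whenever $\|v\|\le\delta$, and that $S+\eta hh^\top+\frac12\Pi\Pi^\top\not\succeq0$. Then
$$S+hh^\top\succeq(\eta\delta/6)^2\,\Pi\Pi^\top .$$

*Proof.* Let $|z|^2=z^\top(S+hh^\top)z$, so that $|\cdot|$ is a seminorm. By the second hypothesis, some $z_1$ satisfies
$$|z_1|^2+\tfrac12\|\Pi^\top z_1\|^2<(1-\eta)(h^\top z_1)^2 .$$
Scale it so that $h^\top z_1=1$. Then $|z_1|\le1-\eta/2$ and $\|\Pi^\top z_1\|\le\sqrt2$.

Put $\tau=\delta/3$. It suffices to show $|z|\ge\eta\tau/2$ when $\|\Pi^\top z\|=1$ and $t:=h^\top z\ge0$.

If $t>\tau$, the choice $v=-\tau\Pi^\top z$ gives $|z|^2\ge t^2-(t-\tau)^2\ge\tau^2$.

If $t\le\tau$, let $z'=z+(\tau-t)z_1$. Then $h^\top z'=\tau$ and $\|\Pi^\top z'\|\ge1-\sqrt2/3\ge1/3$. Hence $(h+\Pi v)^\top z'=0$ for some $\|v\|\le\delta$, which forces $z'^\top Sz'\ge0$. Thus $\tau\le|z'|\le|z|+\tau(1-\eta/2)$. ∎

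### C. The number of regions cannot stay bounded

**Theorem 1.** Let Assumptions 1–2 hold with uniform disturbances, and let $M_T$ be positive integers with $\sum_T1/(TM_T^2)=\infty$. For every problem $(\mathcal F,O,\mathcal K)$ and every policy, the probability that all of the following hold is zero:

1. $\sup_T\|w_T\|<\infty$ and $\liminf_T\varsigma_T>0$;
2. all but finitely many steps $T$ are guaranteed with $M_T$ certificates;
3. $\rho_-<\lim_T\rho_T^\star<\rho_+$.

*Proof.* Fix rationals $\rho_-<r_1<r_2<r_3<\rho_+$ and a positive integer $b$. Let $\mathcal G_T\in\mathcal I_T$ be the event that $\|w_t\|\le b$ for $t\le T$, $\varsigma_T\ge1/b$, $r_1\le\rho_T^\star\le r_2$, and step $T$ is guaranteed with $M_T$ certificates. By a countable union, it suffices to show that almost surely $\mathcal G_T$ fails infinitely often.

Work on $\mathcal G_T$ with $T$ large, and consider the successors $\Theta_\star w_T+\Omega^{1/2}z$ with $\|z\|\le1$. For these, $\|q_T\|=\mathcal O(1)$ and $\|N_T\|+\|N_{T+1}\|=\mathcal O(T)$. With $\Pi=O\begin{bmatrix}\Omega^{1/2}\\0\end{bmatrix}$, $R=\Pi\Pi^\top$ and $h=Oq_T$,
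$$\mathcal C_{T+1}=\mathcal C_T+\alpha(hh^\top-R).\tag{5}$$

*A reference triple.* Choose $\beta$ with $\liminf_{\alpha\downarrow0}\varphi(\alpha,\beta)>r_3$. The matrix $-N_T/T$ is bounded and its lower right block is at least $I/b$. Hence
$$-N_T/T\succeq I/(2b)-c\operatorname{diag}(\Omega,0).$$
Take a triple in $\mathcal K$ with multiplier $2b(\beta+1)/T$, level at least $r_3$, and $\mathcal F\succeq-\beta OO^\top$. For a constant $k>0$, its matrices satisfy
$$\mathcal C_T^\circ\succeq OO^\top-kR,\qquad \mathcal C^\circ_{T+1}\succeq-(k+1)R.\tag{6}$$

*Size of the multipliers.* Since $r_1>\rho_-$, there is $\beta_1>0$ with $\varphi(\alpha,\beta_1)<r_1$ for all $\alpha\le\beta_1$. A triple with $\mathcal C_{T+1}\succeq0$ has $\mathcal F\succeq-\alpha\|N_{T+1}\|OO^\top$. If its level is at least $r_1$, it follows that $\alpha\ge c/T$.

*Depth of the realized successor.* By Lemma 2, the unit ball of values $z$ is a union of $2M_T$ compact convex sets, on each of which one certificate is valid. The points of such a set within distance $\delta$ of its boundary have volume at most $\delta$ times its surface area. That area is at most the area of the unit sphere, so these points have probability at most $n\delta$. Take $\delta=1/(4nM_T)$. With conditional probability at least $1/2$, a single certificate $(\vartheta,\alpha,\rho)$ is then valid on the whole ball of radius $\delta$ around $\Omega^{-1/2}e_T$.

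*The gain.* For that certificate put $S=\mathcal C_T/\alpha-R$. Fix a constant $\eta\in(0,1]$ with $\eta\|q_T\|^2\le1/(2k)$. If $S+\eta hh^\top+\frac12R\succeq0$, then (6) and $hh^\top\preceq\|q_T\|^2OO^\top$ would give
$$\mathcal C_T+\tfrac{\alpha}{2k}\mathcal C_T^\circ\succeq0 .$$
A convex combination of the two triples would then be feasible at time $T$ with level above $\rho_T^\star$, which is impossible.

Lemma 3 and (5) therefore give $\mathcal C_{T+1}\succeq\alpha(\eta\delta/6)^2R$. By (6), $\mathcal C_{T+1}+\omega\,\mathcal C^\circ_{T+1}\succeq0$ with $\omega=\alpha(\eta\delta/6)^2/(k+1)$. Taking the corresponding convex combination,
$$\rho^\star_{T+1}-\rho^\star_T\ge\frac{\omega}{1+\omega}(r_3-r_2)\ge\frac{c}{TM_T^2}.$$

*Conclusion.* Let $\xi_T=\min\{1,\rho^\star_{T+1}-\rho_T^\star\}$ on $\mathcal G_T$, and $\xi_T=0$ otherwise. If $\mathcal G_T$ holds for all large $T$, then $\sum\xi_T<\infty$ while $\sum\mathbb E[\xi_T\mid\mathcal I_T]=\infty$. By (4) this has probability zero. ∎

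The theorem allows any shape of the regions, any reference vectors, and a separate multiplier for each region.

**Corollary 1.** Consider Example 1 with $A_\star$ Schur, $B_\star\ne0$, a compact input set and uniform disturbances. If the procedure of [1] uses at most $c\sqrt{\log T}$ regions, then almost surely there are infinitely many $T$ at which $\rho_T^\star\le0$ or its SDP is infeasible.

*Proof.* Otherwise $\rho_T^\star$ is eventually positive and nondecreasing, and item 2) of Theorem 1 holds. The regressors $w_T$ are bounded. For $b=(b_x,b_u)$ and $z=(a,b,b_x)$,
$$z^\top\mathcal C_Tz=a^\top(P-\alpha\mathbf Q_T)a+\alpha(b-\zeta_Ta)^\top\mathbf A_T(b-\zeta_Ta)-\rho\|z\|^2 .$$
Take a feasible triple with $\rho>0$. Setting $a=0$ gives $\alpha\mathbf A_T\succeq\rho I$, and setting $b=\zeta_Ta$ gives $\alpha\mathbf Q_T\preceq P\preceq I$. By Lemma 1, item 1) holds almost surely. Setting $b=\Theta_\star^\top a$ gives $P\succeq\rho(I+\Theta_\star\Theta_\star^\top)$. Hence $\rho\le1/(n+\|\Theta_\star\|_F^2)<\rho_+$, and item 3) holds too. ∎

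An artificial index shows that the restriction on the number of certificates cannot be dropped at this level of generality.

**Example 2 (Exact compensation).** Let $x=(x^1,x^2)\in\mathbb R^2\times\mathbb R^2$, $u=(u^1,u^2,u^3)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, $\Omega=I$, $\|\Theta_\star\|\le1/5$ and $x_0=0$. Take $O=I$ and $\mathcal F=\vartheta$, a symmetric matrix. Write $\vartheta[y^i]$ and $\vartheta[u^i]$ for its diagonal blocks at the positions of $x^i_{t+1}$ and $u^i_t$ in $q_t$. Let $\mathcal K$ be given by
$$\alpha\ge0,\qquad \sum_{i=1}^2\lambda_{\max}(\vartheta[y^i]+\vartheta[u^i])\le1,\qquad\rho\le-\vartheta[u^3].$$
Then $\rho_-=0$ and $\rho_+=\infty$, and it is optimal to take $\vartheta=\alpha N_T$.

From time $0$ on, let $u_t^i$ be $x_t^i$ rotated by $\pm90^\circ$ for $i=1,2$, and let $u_t^3=\pm(2-\|x_t\|^2)^{1/2}$, with independent fair signs. By induction $\|x_t\|\le7/5$, and the martingale law of large numbers gives $\liminf\varsigma_T>0$. Moreover
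$$N_T[y^i]+N_T[u^i]=\Big(T-\sum_{t<T}\|x^i_t\|^2\Big)I_2-x_T^i(x_T^i)^\top .$$
The largest eigenvalues of these two matrices add up to $\sum_{t<T}(u_t^3)^2$, whatever $x_T$ is. So $\rho_T^\star=1$ for every successor, and every step is guaranteed. ∎

## IV. Lower bounds for $\mathcal H_2$ control

For $\mathcal H_2$ control near the optimal cost, no restriction on the certificates is needed.

### A. Set-up

The performance output is $Cx+Du$, and $H=[C\ D]^\top[C\ D]$. Given $(\zeta,\mathbf A,\mathbf Q)$ and a triple $(P,K,\alpha)$ with $P\succ0$ and $\alpha>0$, write
$$F=\zeta^\top\bar K,\qquad G=\bar K^\top\mathbf A^{-1}\bar K,\qquad V=\alpha\mathbf Q,\qquad \Xi(P,V)=(P^{-1}-V)^{-1}-P .$$
The triple is a *certificate* if $V\prec P^{-1}$ and
$$P\succ\bar K^\top H\bar K+G/\alpha+F^\top PF+F^\top\Xi(P,V)F.\tag{7}$$
Let $J$ be the infimum of $\operatorname{tr}P$ over certificates, and $J_T$ its value for the record at time $T$.

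This is the strict LMI of [1, Example 2] after Schur complements, with $P=Y^{-1}$, $K=LP$ and $J_T=-\rho_T^\star$. Indeed, the lower right block of $(\operatorname{diag}(P^{-1},0)-\alpha N_T)^{-1}$ is $\alpha^{-1}\mathbf A_T^{-1}+\zeta_T(P^{-1}-\alpha\mathbf Q_T)^{-1}\zeta_T^\top$.

For $0\prec V\prec P^{-1}$,
$$\Xi(P,V)^{-1}=P^{-1}(V^{-1}-P)P^{-1}.\tag{8}$$
In particular $\Xi(P,V)\succeq PVP$ and $\Xi(P,\mu V)\preceq\mu\,\Xi(P,V)$.

**Assumption 3 (Regular Riccati equation).** There are $P_\star\succ0$, $R_\star\succ0$ and $K_\star$ such that $F_\star=\Theta_\star\bar K_\star$ is Schur and, for all $K$,
$$\bar K^\top(H+\Theta_\star^\top P_\star\Theta_\star)\bar K=P_\star+(K-K_\star)^\top R_\star(K-K_\star).\tag{9}$$

The optimal cost for the known plant is $J_\star=\operatorname{tr}P_\star$. The assumption holds if the plant is stabilizable and $H\succ0$. It also holds for the plant and output of the $\mathcal H_2$ experiment in [1], with
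$$P_\star=\begin{bmatrix}3.25&1.5\\1.5&1\end{bmatrix},\qquad K_\star=-[2.25\ \ 2.5].$$
Since $P\mapsto P-F_\star^\top PF_\star$ is invertible, the implicit function theorem extends (9) to all $\Theta$ near $\Theta_\star$, with continuous $P_\Theta,R_\Theta,K_\Theta$.

**Lemma 4.** Consider a sequence of data $(\zeta,\mathbf A,\mathbf Q)$ with $\mathbf A,\mathbf Q\succ0$.

1. If $\zeta^\top\to\Theta_\star$ and $\|\mathbf Q\|\|\mathbf A^{-1}\|\to0$, then $\limsup J\le J_\star$.
2. Suppose there are $\Theta\to\Theta_\star$ with $(\Theta-\zeta^\top)\mathbf A(\Theta-\zeta^\top)^\top\preceq\mu^2\mathbf Q$. Then any certificates with $\limsup\operatorname{tr}P\le J_\star$ satisfy
$$(P,K,F)\to(P_\star,K_\star,F_\star),\qquad G/\alpha\to0,\qquad F^\top\Xi F\to0,\qquad\|\mathbf Q\|\|G\|\to0 .$$

*Proof.* 1) Let $P_1-F_\star^\top P_1F_\star=I$ and $\alpha=(\|\mathbf A^{-1}\|/\|\mathbf Q\|)^{1/2}$. For fixed $\tau>0$, the triple $(P_\star+\tau P_1,K_\star,\alpha)$ has $V\to0$ and satisfies (7) with a margin tending to $\tau I$.

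2) We use the completion of squares behind Petersen's lemma (see [5]):
$$(f+\xi)^\top P(f+\xi)\le f^\top(P+\Xi(P,\mu V))f+\xi^\top(\mu V)^{-1}\xi .$$
Take $f=Fx$ and $\xi=(\Theta-\zeta^\top)\bar Kx$. The last term is then at most $\mu\,x^\top Gx/\alpha$. With $F_K=\Theta\bar K$, (7) gives
$$P-F_K^\top PF_K\succ\bar K^\top H\bar K+(1-\mu)(G/\alpha+F^\top\Xi F).$$
Hence $F_K$ is Schur. Subtracting (9) for $\Theta$ and summing the Lyapunov series,
$$P-P_\Theta\succeq(K-K_\Theta)^\top R_\Theta(K-K_\Theta)+(1-\mu)(G/\alpha+F^\top\Xi F).$$
The left side is positive semidefinite and its trace tends to zero, so all terms tend to zero. Finally
$$\|F_K-F\|^2\le\|\mathbf Q\|\|G\|\le\|P^{-1}\|\|G/\alpha\|\to0 .\qquad∎$$

By Lemma 1, part 2) applies at typical times with $\Theta=\Theta_\star$.

### B. Single-input plants

Put $\Phi_\star=\sum_{k\ge0}F_\star^k(F_\star^\top)^k$ and $\Lambda_\star=\bar K_\star\Phi_\star\bar K_\star^\top$. Call $T$ *$\varepsilon$-good* if it is typical, $T\ge\|x_0\|^2$ and $J_T\le J_\star+\varepsilon$. The first lemma says that a single input cannot excite the closed-loop directions without exciting all directions.

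**Lemma 5.** Let $m=1$. There is $L_0$ such that, for every $\varsigma$ and all sufficiently small $\varepsilon$, every $\varepsilon$-good time satisfies
$$\varsigma_T\ge\varsigma,\qquad\operatorname{tr}\mathbf A_T^{-1}\le L_0\operatorname{tr}(\Lambda_\star\mathbf A_T^{-1}).$$

*Proof.* Let $K$ range over a compact neighborhood of $K_\star$ consisting of stabilizing gains. Put $v=U_T-KX_T$ and $G=\bar K^\top\mathbf A_T^{-1}\bar K$. Closed-loop stability gives $\|X_T\|\le c_0(\|v\|+\sqrt T)$.

The inverse of the Gram matrix of $\begin{bmatrix}X_T\\v\end{bmatrix}$ has upper left block $G\succeq(X_TX_T^\top)^{-1}$. Its lower right entry is
$$\frac1{\|v\|^2}+\frac{vX_T^\top GX_Tv^\top}{\|v\|^4}\le\frac{2\|X_T\|^2}{\|v\|^2}\|G\| .$$
If $T\|G\|\le1/(4c_0^2)$, then $\|X_T\|\ge2c_0\sqrt T$, and so $\|X_T\|\le2c_0\|v\|$. The change of coordinates from $(x,v)$ to $(x,u)$ and its inverse are bounded. Therefore
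$$T\|G\|\le1/(4c_0^2)\implies\operatorname{tr}\mathbf A_T^{-1}\le L_0\operatorname{tr}G.\tag{10}$$

For the gain of a nearly optimal certificate, Lemmas 1 and 4 give $T\|G\|\to0$ as $\varepsilon\to0$. By (10), $\varsigma_T\to\infty$. Now apply (10) to $K_\star$ and use $\Phi_\star\succeq I$. ∎

The second lemma quantifies the excitation that a guaranteed step must supply.

**Lemma 6.** Let $m=1$ and $\eta\in(0,1)$. For all sufficiently small $\varepsilon$ the following holds. If $T$ is $\varepsilon$-good, step $T$ is guaranteed, and $s\in(0,1]$ satisfies $s\mathbf Q_T\preceq\Omega$, then some $\Lambda\succeq0$ with $\|\Lambda-\Lambda_\star\|\le\eta$ satisfies
$$\operatorname{tr}(\Lambda\mathbf A_T^{-1})\ge(1+(1-\eta)s)\operatorname{tr}(\Lambda\mathbf A_{T+1}^{-1}).\tag{11}$$

*Proof.* Assume that no such $\Lambda$ exists. We construct a certificate for time $T$ with cost below $J_T$. All limits are for $\varepsilon\to0$, uniformly in the record and in $s$.

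The successor $\zeta_T^\top w_T$ is admissible, and by (2) its data are $(\zeta_T,\mathbf A_{T+1},\mathbf Q_T+\Omega)$. For any $\varepsilon'\in(0,\varepsilon]$ it has a certificate $(P,K,\alpha)$ with $\operatorname{tr}P\le J_T+\varepsilon'$. This is also a certificate for $(\zeta_T,\mathbf A_{T+1},(1+s)\mathbf Q_T)$. Let $F,G,V$ refer to the latter data.

By (1), $\|\zeta_T^\top-\Theta_\star\|^2\le\|\Omega\|/\varsigma_T$, which tends to zero by Lemma 5. So Lemma 4 applies with $\Theta=\zeta_T^\top$. Put
$$\Phi=\sum_{k\ge0}F^k(F^\top)^k,\qquad G'=\bar K^\top\mathbf A_T^{-1}\bar K\succeq G,\qquad a=\operatorname{tr}(\Phi G)/\alpha .$$
Then $a\to0$ and $\bar K\Phi\bar K^\top\to\Lambda_\star$. Our assumption thus gives
$$\operatorname{tr}(\Phi G')<(1+(1-\eta)s)\operatorname{tr}(\Phi G).$$

Define
$$\alpha'=(1+(1-\tfrac\eta2)s)\alpha,\qquad Z=\frac{G'}{\alpha'}-\frac G\alpha,\qquad P'=P+\sum_{k\ge0}(F^\top)^kZF^k .$$
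Since $\Phi\succeq I$ and $\alpha\le\alpha'\le2\alpha$, we have $\|Z\|\le2sa$ and $\operatorname{tr}(\Phi Z)\le-\eta sa/4$. Hence
$$\|P'-P\|=o(s),\qquad\operatorname{tr}P'\le J_T+\varepsilon'-\eta sa/4.\tag{12}$$

The matrix $V'=\alpha'\mathbf Q_T$ satisfies $V'^{-1}\succeq(1+\eta s/4)V^{-1}$. The condition number of $V$ is bounded by Lemma 1, and $V^{-1}\succ P$. Consequently
$$P'^{-1}(V'^{-1}-P')P'^{-1}-P^{-1}(V^{-1}-P)P^{-1}\succeq(c\eta s-o(s))\|V^{-1}\|I\succeq0 .$$
By (8), $V'\prec P'^{-1}$ and $\Xi(P',V')\preceq\Xi(P,V)$. Therefore
$$P'-F^\top P'F=P-F^\top PF+Z\succ\bar K^\top H\bar K+G'/\alpha'+F^\top\Xi(P',V')F ,$$
and $(P',K,\alpha')$ is a certificate for time $T$.

Finally, $a\ge\|\mathbf Q_T\|/(\|P^{-1}\|\|\mathbf A_{T+1}\|)$ is bounded below independently of $\varepsilon'$. For small $\varepsilon'$, (12) gives $\operatorname{tr}P'<J_T$, a contradiction. ∎

**Theorem 2.** Let Assumptions 1–3 hold, let $m=1$ and $\bar\chi\in[0,\infty)$, and put $\kappa=1/(1-\nu e^{-\bar\chi})$. There is $\varepsilon_0>0$, depending only on $\Theta_\star,C,D,\Omega,\nu,\bar\chi$, such that for every policy the following holds almost surely. If $\chi\le\bar\chi$, all but finitely many steps are guaranteed, and $\lim J_T<J_\star+\varepsilon_0$, then
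$$\sum_{t<T}u_t^2\ \ge\ \lambda_{\min}(\mathbf A_T)\ \ge\ T^{\kappa-o(1)} .$$
In particular, for $\bar\chi=0$ the exponent is $1/(1-\nu)$, and
$$\limsup_{T\to\infty}\frac{\log|u_T|}{\log T}\ge\frac{\nu}{2(1-\nu)} .$$

*Proof.* Fix $\gamma\in(1,\kappa)$ and choose $\eta>0$ so small that
$$\frac{(1-\eta)(1-2\eta L_0)}{\kappa^{-1}+\eta}\ge\gamma .$$
Let $\varepsilon(\gamma)$ be small enough for Lemmas 5 and 6, and suppose that $\lim J_T<J_\star+\varepsilon(\gamma)$. By Lemma 1, almost surely all large $T$ are $\varepsilon(\gamma)$-good and allow the choice $s=1/((\kappa^{-1}+\eta)T)$.

Put $\psi_T=\operatorname{tr}((\Lambda_\star+\eta I)\mathbf A_T^{-1})$. For the matrix $\Lambda$ of Lemma 6, which satisfies $\Lambda_\star-\eta I\preceq\Lambda\preceq\Lambda_\star+\eta I$,
$$\begin{aligned}\psi_T-\psi_{T+1}&\ge\operatorname{tr}\big(\Lambda(\mathbf A_T^{-1}-\mathbf A_{T+1}^{-1})\big)\ge(1-\eta)s\operatorname{tr}(\Lambda\mathbf A_{T+1}^{-1})\\&\ge(1-\eta)s\big(\psi_{T+1}-2\eta\operatorname{tr}\mathbf A_{T+1}^{-1}\big)\ge\frac\gamma T\,\psi_{T+1}.\end{aligned}$$
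The last step uses Lemma 5 at time $T+1$. Hence $\psi_T=\mathcal O(T^{-\gamma})$, and $\lambda_{\min}(\mathbf A_T)\ge\eta/\psi_T\ge cT^\gamma$, with $c$ depending on the trajectory.

Now set $\varepsilon_0=\varepsilon((1+\kappa)/2)$. Under the hypotheses of the theorem, the bound just proved gives $\varsigma_T\to\infty$. By (1) and Lemma 4, $\lim J_T\le J_\star$. The argument therefore applies to every $\gamma\in(1,\kappa)$. The remaining claims follow because $\sum_{t<T}u_t^2$ is a diagonal entry of $\mathbf A_T$. ∎

Bounded inputs give $\chi\le2p\log(1+\|A_\star\|)$ and energy $\mathcal O(T)$, while $\kappa>1$. So for every plant in Theorem 2, stable or not, bounded inputs that keep the guarantee have $\lim J_T\ge J_\star+\varepsilon_0$. We now extend this consequence to several inputs.

### C. Any number of inputs

**Theorem 3.** Let Assumptions 1–3 hold, with $K_\star\ne0$ and $F_\star\ne0$. There is $\varepsilon_0>0$, depending only on $\Theta_\star,C,D,\Omega,\nu$, such that for every compact input set and every policy the following holds almost surely. If all but finitely many steps are guaranteed, then $\lim J_T\ge J_\star+\varepsilon_0$.

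*Proof.* By the implicit function theorem, the equation
$$P=Z+F^\top(P^{-1}-V)^{-1}F\tag{13}$$
has a locally unique smooth solution $P=\mathcal P(F,V,Z)$ near $P_\star$, for $(F,V,Z)$ near $(F_\star,0,\bar K_\star^\top H\bar K_\star)$. At that point, the derivative of $\operatorname{tr}\mathcal P$ with respect to $V$ in the direction $\Omega$ is
$$\operatorname{tr}(\Phi_\star F_\star^\top P_\star\Omega P_\star F_\star)>0.$$
Fix a ball around the point on which this derivative is at least $c$ and the second derivatives are bounded.

Let $\mathcal G_T$ be the event that $T$ is typical, $J_T\le J_\star+\varepsilon_0$, and step $T$ is guaranteed. On $\mathcal G_T$, the successor with $e_T=0$ is typical and has a certificate $(P,K,\alpha)$ with $\operatorname{tr}P\le J_T+T^{-2}$. Let $F,G,V$ be its matrices, and define $Z$ by (13).

Lemma 4 applies to this certificate. It also makes $V$ small, because $F^\top PVPF\preceq F^\top\Xi F$, $F_\star\ne0$, and $V$ has bounded condition number. So for small $\varepsilon_0$ and large $T$, the point $(F,V,Z)$ lies in the concentric ball of half the radius, and
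$$P=\mathcal P(F,V,Z),\qquad\|K\|\ge\|K_\star\|/2,\qquad\operatorname{tr}G\le\alpha=\mathcal O(1/T).$$
This choice of $\varepsilon_0$ does not involve the input set.

For the actual successor, (2) shows that $G$ is unchanged, while
$$F'=F+e_T\ell_T^\top\bar K,\qquad V'=V-\alpha\,\frac{e_Te_T^\top+\operatorname{He}(g_Te_T^\top)}{1+\sigma_T^2}.$$
Both perturbations are $\mathcal O(T^{-1/2})$, since $\|\bar K^\top\ell_T\|^2\le\|G\|$ and $\|g_T\|^2\le\sigma_T^2\|\mathbf Q_T\|$. As $Z\succ\bar K^\top H\bar K+G/\alpha$, the triple $(\mathcal P(F',V',Z),K,\alpha)$ is a certificate for time $T+1$.

In the Taylor expansion of its cost, the terms linear in $e_T$ have mean zero. Thus, on $\mathcal G_T$,
$$\mathbb E[J_T-J_{T+1}\mid\mathcal I_T]\ge\frac{c\,\nu\alpha}{1+\sigma_T^2}-\mathcal O\Big(\|\ell_T\|^2+\frac1{T^2}+\frac{\|g_T\|^2}{T^2(1+\sigma_T^2)}\Big).\tag{14}$$
The error terms are summable, by Lemma 1 and the identity $\mathbf A_T^{-1}-\mathbf A_{T+1}^{-1}=(1+\sigma_T^2)\ell_T\ell_T^\top$.

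For a compact input set we have $\chi<\infty$ and
$$\alpha\ge\operatorname{tr}G\ge\operatorname{tr}\big(K^\top(U_{T+1}U_{T+1}^\top)^{-1}K\big)\ge c/T .$$
By Lemma 1 and summation by parts, $\sum_T1/(T(1+\sigma_T^2))=\infty$.

Let $\xi_T=J_T-J_{T+1}$ on $\mathcal G_T$, and $\xi_T=0$ otherwise. If $\mathcal G_T$ holds for all large $T$, then $\sum\xi_T$ converges, while by (14) the sum of conditional means diverges. By (4) this has probability zero. Since almost surely all large times are typical, the theorem follows. ∎

**Remark 2.** The gap $\varepsilon_0$ is caused by the guarantee. For a controllable plant, a fixed pulse sequence of amplitude $\bar u$ produces a block of regressors with smallest singular value at least $c_1\bar u-c_2$, where $c_1>0$, from any state and for all admissible disturbances [9, Lemma 2]. Repeating it makes $\liminf\varsigma_T$ as large as desired. By Lemma 4, $\limsup J_T$ is then arbitrarily close to $J_\star$ when $\bar u$ is large. ∎

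## V. An input-design procedure attaining the exponent

Let $n=m=1$, $B_\star\ne0$, $C=1$ and $D=0$, and scale the signals so that $\Omega=1$. Assumption 3 holds with $K_\star=-A_\star/B_\star$ and $J_\star=1$. Define
$$S_T=X_TX_T^\top,\qquad\Gamma_T=X_TY_T^\top,\qquad r_T=\sqrt{S_T/\mathbf Q_T}.$$
The procedure uses neither $\Theta_\star$ nor $\nu$.

**Input-design procedure**

*Input:* a record with $T_0-E_{T_0}E_{T_0}^\top\ge160$ that satisfies, at $T=T_0$,
$$r_T\ge40,\quad S_T\ge2(T+x_0^2),\quad|\Gamma_T|\le2r_T^2,\quad\Big(1+\frac8{\mathbf Q_T}\Big)r_T^2\le x_T^2\le2r_T^2.\tag{15}$$

*Step 1:* Set $\bar y=\pm\big((1+20/\mathbf Q_T)r_T+5\big)$, with the sign chosen so that $x_T\bar y\,\Gamma_T\le0$.

*Step 2:* Apply the input $u_T$ that solves $\zeta_T^\top w_T=\bar y$.

*Step 3:* Measure $x_{T+1}$, set $T:=T+1$, and go to Step 1.

Every such plant has a valid initial record. One example is the disturbance-free record with $T_0=160$ whose states repeat $40,40,-40,-40$ and end with $x_{160}=44$.

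**Theorem 4.** In this setting, for every disturbance sequence with $|e_t|\le1$, the procedure is well defined, every step is guaranteed, and $J_T\to J_\star$. Under Assumption 2, almost surely
$$\|w_T\|\le T^{\frac{\nu}{2(1-\nu)}+o(1)},\qquad\sum_{t<T}\|w_t\|^2\le T^{\frac1{1-\nu}+o(1)} .$$

*Proof.* Minimizing (7) over $\alpha$ gives $J_T=1/(1-\lambda_T^2)$ whenever $\lambda_T<1$, where $\lambda_T=\min_K\big(|F|+\sqrt{\mathbf Q_TG}\big)$.

The fitted row $\zeta_T^\top W_T$ has inner product $\Gamma_T$ with $X_T$, and squared norm
$$\hat S_T=S_T+x_T^2-x_0^2-T+\mathbf Q_T.$$
If $S_T\hat S_T>\Gamma_T^2$, the input coefficient of $\zeta_T$ is nonzero, and the gain with $F=0$ has $1/G=S_T-\Gamma_T^2/\hat S_T$. Every gain has $G\ge1/S_T$. Hence
$$\frac1{r_T^2}\le\lambda_T^2\le\frac{\mathbf Q_T}{S_T-\Gamma_T^2/\hat S_T}.\tag{16}$$

Along the trajectory, $\mathbf Q_T\ge T-E_TE_T^\top\ge160$. Assume (15) at time $T$. We drop the index $T$, write $Q=\mathbf Q_T$, and mark by $+$ the quantities belonging to an admissible successor $y$.

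*Prediction error.* By (15), $\hat S\ge S/2$ and $|\Gamma|\le S/80$. The Gram matrix of $X_T$ and the fitted row is therefore at least $(S/3)I$. So Step 2 is well defined, and
$$\sigma^2\le3(x^2+\bar y^2)/S\le12/Q.$$
By (1), $|y-\bar y|\le\sigma\sqrt Q+1<9/2$. Thus $y$ has the sign of $\bar y$, and
$$(1+20/Q)r+\tfrac12\le|y|\le(1+20/Q)r+10\le\sqrt2\,r.\tag{17}$$

*Invariance of (15).* By (2), $Q-24\le Q_+\le Q+1$. Since $S_+=r^2Q+x^2$,
$$r^2\le r_+^2\le r^2\,\frac{Q+2}{Q-24},\qquad S_+\ge2(T+1+x_0^2).$$
The sign rule gives $|\Gamma_+|=|\Gamma+xy|\le2r^2$. For $Q\ge160$,
$$\Big(1+\frac8{Q_+}\Big)r_+^2\le\frac{(Q-16)(Q+2)}{(Q-24)^2}\,r^2\le\Big(1+\frac{17}{Q-24}\Big)^2r^2\le\Big(1+\frac{20}Q\Big)^2r^2 .$$
With (17), this proves (15) at time $T+1$, and also $|y|\ge r_++\frac12$.

*The guarantee.* Since $\hat S_+\ge S/2$,
$$S_+-\Gamma_+^2/\hat S_+\ge S+x^2-8r^2/Q\ge r^2(Q+1).$$
By (16), $\lambda_+\le1/r\le\lambda$.

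*Growth.* For $T>T_0$ we have $x_T^2\ge r_T^2+r_T$ and $\mathbf Q_T\le T$. Hence $r_{T+1}^2\ge r_T^2+r_T/(T+1)$, so $r_T\to\infty$ and $J_T\to1$. By (17) and Lemma 1, almost surely
$$\frac{S_{T+1}}{S_T}=1+\frac{x_T^2}{r_T^2\mathbf Q_T}\le1+\frac{1+o(1)}{(1-\nu)T}.$$
Therefore $S_T\le T^{1/(1-\nu)+o(1)}$ and $x_T^2\le2S_T/\mathbf Q_T\le T^{\nu/(1-\nu)+o(1)}$. The inputs $u_T=(x_{T+1}-A_\star x_T-e_T)/B_\star$ obey the same bound. ∎

For uniform scalar disturbances, $\nu=1/3$. Theorems 2 and 4 then give the exact exponents $3/2$ for the energy and $1/4$ for the amplitude.

## VI. Conclusions

Under the stated conditions, the one-step guarantee of [1] cannot be made permanent with bounded signals. For the whole framework this holds for every method with a bounded number of certificates. For $\mathcal H_2$ control near the optimal cost it holds for every method. With one input and subexponential signals, the energy exponent is at least $1/(1-\nu)$, and this value cannot be raised in general.

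We have shown that the exponent is attained only for scalar plants, and particular plants of higher order may need more. We also leave open whether the closeness to $J_\star$ can be dropped, and whether the other five problems of [1] admit an exact compensation like that of Example 2.

## References

[1] Y. Wang, P. Rapisarda, J. Lu, and Y. Liu, "Active informativity: Online input design for data-driven control," arXiv:2609.37683, 2026.

[2] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[3] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[4] H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," *SIAM J. Control Optim.*, vol. 61, 2023.

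[5] A. Bisoffi, C. De Persis, and P. Tesi, "Data-driven control via Petersen's lemma," *Automatica*, vol. 145, 2022.

[6] A. Bisoffi, C. De Persis, and P. Tesi, "Trade-offs in learning controllers from noisy data," *Syst. Control Lett.*, vol. 154, 2021.

[7] J. Berberich, C. W. Scherer, and F. Allgöwer, "Combining prior knowledge and data for robust controller design," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[8] E. Fogel and Y. F. Huang, "On the value of information in system identification—Bounded noise case," *Automatica*, vol. 18, 1982.

[9] Y. Wang, J. Lu, and D. W. C. Ho, "Beyond full row rank: Online input design for data-driven control," arXiv:2612.03118, 2026.

[10] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

[11] A. Peregudin and N. T. Dinh, "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895, 2026.

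[12] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[13] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[14] J. L. Doob, *Stochastic Processes*. Wiley, 1953.
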